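# Exact shape derivatives for unfitted finite elements: superconvergence, an angle condition, and blow-up in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fictitious-domain discretization, the dilation calculus expresses the exact derivative of the discrete objective function as a boundary integral. This article examines whether that integral approximates the derivative of the undiscretized problem when small cuts are left unstabilized. We consider the compliance of a Poisson problem with a Robin condition, for smooth domains and data, on shape-regular, quasi-uniform simplicial meshes. For elements of degree $p$ and an exactly represented boundary, the error is $O(h^{2p})$ on average over the position of the boundary. For linear elements, the averaging can be removed on all triangular meshes, and on tetrahedral meshes in which adjacent dihedral angles sum to more than $90^\circ$ by a fixed margin. The gradient of the state then has pointwise error $O(h)$ for every cut. The shape derivative has error $O(h^2)$ for an exact boundary, and $O(h)$ for a piecewise-linear level set that avoids the mesh nodes. Some restriction on tetrahedral meshes is necessary. We construct shape-regular meshes on which, for linear elements and generic smooth loads, the exact derivative grows exponentially in $1/h$ along a subsequence.

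## 1 Introduction

Gradient-based shape optimization asks two things of a computed derivative. It should be the derivative of the function that is actually minimized, so that descent algorithms work. It should also be close to the derivative of the underlying problem, so that the algorithms stop at the right shapes.

For fictitious-domain methods, Berggren [2] meets the first demand with a calculus based on dilations, that is, on perturbations of a level-set function over a fixed mesh. The resulting derivative is exact for the discrete problem, yet it involves only boundary quantities. Related formulas are due to Bernland et al. [3] and Gangl & Gfrerer [8], and the calculus has since been automated and extended to several phases [18, 19]. The present article concerns the second demand.

The difficulty is easy to locate. The exact derivative contains the integral of $|\nabla u_h|^2$ over the boundary, whereas the Galerkin method controls the integral over the domain. On a cut element, the ratio of boundary area to volume is unbounded. The energy estimates for unfitted methods, which go back to Barrett & Elliott [1], therefore give no bound on the derivative for a given cut. A ghost penalty [4] restores control of the gradient, but its terms switch on and off as the boundary passes mesh nodes, so the objective function will in general jump. The scheme differentiated in [2] has no such penalty, and it is the one studied here. De Prenter et al. [15] survey the effects of small cuts.

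For body-fitted meshes, Hiptmair, Paganini & Sargheini [12] showed that volume expressions for the shape derivative superconverge, and Gong & Zhu [11] explained why boundary expressions can be comparably accurate under Neumann conditions. For unfitted meshes, Burman, He & Larson [5] compare several derivative formulas, Gfrerer & Gangl [9] study how the discretization affects the sensitivities, and Gong, Ma & Zhang [10] prove convergence rates for a ghost-penalized shape gradient flow. We are not aware of an earlier error estimate for the exact derivative of the unstabilized scheme.

We show that the error in the derivative is, up to $O(h^{2p})$, equivalent to the squared error of $\nabla u_h$ on the boundary. A monotonicity argument then gives the order $2p$ on average over the cuts (Theorem 4.2). The main result, Theorem 4.4, treats *every* cut for linear elements. It extends the pointwise gradient estimate known for fitted meshes [16, 17] to the unstabilized unfitted method. Its source is a property of the equations for the nodes whose basis functions barely reach the domain: these equations become strictly diagonally dominant once each unknown is divided by the distance from its node to the boundary. In contrast to the discrete maximum principle [6], this property needs no angle condition in two dimensions, and it tolerates obtuse angles in three.

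Without any angle condition, the three-dimensional result is false. A chain of small cuts can amplify the error exponentially and create local minimizers at shapes that are not stationary (Theorem 4.6).

The model problem and its discretization are introduced in § 2 and § 3. The results are stated in § 4, and their proofs are collected in § 5.

## 2 A model shape optimization problem

Let $D\subset\mathbb R^d$, $d=2$ or $3$, be a bounded open hold-all. For $\phi\in C^\infty(\mathbb R^d)$, set
$$\Omega=\{x\in D\mid\phi(x)<0\},\qquad \Gamma=\{x\in D\mid\phi(x)=0\}.$$
We call $\phi$ *admissible* if $\Omega$ is nonempty, $\phi>0$ on $\partial D$, and $\nabla\phi\ne0$ on $\Gamma$. The outward normal is $n$ and the summed curvature is $\kappa$.

Given $r\in C^\infty(\mathbb R^d)$ and a constant $\alpha>0$, the state satisfies
$$-\Delta u=r\ \text{ in }\Omega,\qquad \alpha u+\partial_nu=0\ \text{ on }\Gamma. \tag{2.1}$$
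This is the model problem of [2] without its fixed Dirichlet boundary, so that $u$ is smooth up to $\Gamma$. We use the same symbol for a smooth extension of $u$ to $\mathbb R^d$. The bilinear form and the objective function are
$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dV+\alpha\int_\Gamma uv\,dS,\qquad J(\phi)=\int_\Omega ru\,dV.$$

A smooth function $w\ge0$ generates the dilation $t\mapsto\phi+tw$, which moves $\Gamma$ inward with speed $s=w/|\partial_n\phi|$. The classical shape calculus [7] yields the derivative at $t=0$,
$$dJ(\phi;w)=-\int_\Gamma s\Big(2ru-|\nabla u|^2-\alpha\big(\partial_nu^2+\kappa u^2\big)\Big)dS. \tag{2.2}$$

## 3 The unfitted discretization and its exact derivative

Let $\mathcal T_h$ be a shape-regular, quasi-uniform family of conforming simplicial meshes covering $\overline D$, with largest element diameter $h$. Let $W_{h,p}$ be the continuous piecewise polynomials of degree $p$, and let $I_h$ denote Lagrange interpolation. We consider two representations of the geometry.

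- **(E)** *Exact level set:* $\phi_h=\phi$ and $w_h=w$.
- **(L)** *Piecewise-linear level set*, as in [2]: $\phi_h\in W_{h,1}$ satisfies $\|\phi_h-\phi\|_{L^\infty(D)}\le C_0h^2$, and $w_h$ is the linear interpolant of $w$.

The function $\phi_h$ defines $\Omega_h$, $\Gamma_h$, and $n_h$. The discrete state $u_h\in W_{h,p}$ satisfies
$$\int_{\Omega_h}\nabla u_h\cdot\nabla\chi\,dV+\alpha\int_{\Gamma_h}u_h\chi\,dS=\int_{\Omega_h}r\chi\,dV\qquad\forall\chi\in W_{h,p}. \tag{3.1}$$
It is unique on the elements that meet $\Omega_h$. All integrals are evaluated exactly. We set $J_h(\phi_h)=\int_{\Omega_h}ru_h\,dV$ and write $dJ_h(\phi_h;w_h)$ for the right derivative of $J_h(\phi_h+tw_h)$ at $t=0$.

In case (E), this derivative exists for every cut, as shown in § 5.1, and
$$dJ_h(\phi;w)=-\int_\Gamma s\Big(2ru_h-|\nabla u_h|^2-\alpha\big(\partial_nu_h^2+\kappa u_h^2\big)\Big)dS, \tag{3.2}$$
where gradients are limits from the interior of $\Omega$.

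In case (L), if $\Gamma_h$ contains no mesh node, Theorems 5.1 and 5.2 of [2] give
$$
\begin{aligned}
dJ_h(\phi_h;w_h)={}&-\int_{\Gamma_h}\frac{w_h}{|\nabla\phi_h|}\Big(2ru_h-|\nabla u_h|^2-\alpha\,\partial_{n_h}u_h^2\Big)dS\\
&+\alpha\sum_S\int_{\Gamma_h\cap S}n^S\cdot[\![m]\!]\,u_h^2\,\frac{w_h}{|\partial_{n^S}\phi_h|}\,dl .
\end{aligned}\tag{3.3}
$$
The sum runs over the mesh faces. The unit vector $n^S$ lies in $S$, is normal to $\Gamma_h\cap S$, and points out of $\Omega_h$. The jump $[\![m]\!]=m_1+m_2$ is the sum of the outward co-normals of the two facets of $\Gamma_h$ that meet on $S$. For $d=2$, the last integrals are point evaluations.

Throughout, $h$ is sufficiently small. This threshold and the positive constants $c$, $C$ may depend on $p$, $\alpha$, $C_0$, the mesh constants, finitely many derivatives of the data, and a lower bound for $|\phi|+|\nabla\phi|$ on $D$. They never depend on how the boundary cuts the mesh.

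## 4 Accuracy of the exact derivative

### 4.1 Elements of any degree

**Lemma 4.1.** *In case (E), for every $p\ge1$, every cut, and $w\ge0$, the error $e=u-u_h$ satisfies*
$$\frac12\int_\Gamma s|\nabla e|^2dS-Ch^{2p}\le dJ_h(\phi;w)-dJ(\phi;w)\le2\int_\Gamma s|\nabla e|^2dS+Ch^{2p}. \tag{4.1}$$
*Moreover, $t\mapsto J_h(\phi+tw)$ is continuous on each interval on which $\phi+tw$ is admissible.*

**Theorem 4.2.** *In case (E), let $p\ge1$ and $w\ge0$, and let $\phi+t$ be admissible for $|t|\le t_0$. Then*
$$\int_{-t_0}^{t_0}\big|dJ_h(\phi+t;w)-dJ(\phi+t;w)\big|\,dt\le Ch^{2p}. \tag{4.2}$$

Thus the error is at most $Ch^{2p}/\epsilon$ for all boundary positions outside a fraction $\epsilon$. However, an optimization algorithm does not choose its iterates at random, so it matters what happens at the remaining positions.

### 4.2 Linear elements and arbitrary cuts

*Assumption* 4.3. Either $d=2$, or $d=3$ and there is a $\gamma>0$, independent of $h$, such that in each tetrahedron the dihedral angles at any two edges with a common vertex sum to at least $\pi/2+\gamma$.

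The three dihedral angles at a vertex sum to $\pi$ plus the solid angle. The assumption therefore holds for all shape-regular nonobtuse meshes, including the Kuhn subdivision of a Cartesian grid, and for small perturbations of these. It also holds if all dihedral angles exceed $45^\circ$ by a fixed margin. We count $\gamma$ among the mesh constants.

**Theorem 4.4.** *Let $p=1$ and let Assumption 4.3 hold. In both cases (E) and (L), and for every cut,*
$$\|u-u_h\|_{W^{1,\infty}(\Omega_h)}\le Ch. \tag{4.3}$$
*Moreover, for $w\ge0$,*
$$\big|dJ_h(\phi_h;w_h)-dJ(\phi;w)\big|\le\begin{cases}Ch^2&\text{in case (E)},\\ Ch&\text{in case (L), if }\Gamma_h\text{ contains no node}.\end{cases} \tag{4.4}$$

In case (L), the constant stays bounded as $\Gamma_h$ approaches a node. Regarding the lower order in this case, note that the weight $w_h/|\nabla\phi_h|$ is itself only first-order accurate in general.

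Since (4.4) has no exceptional cuts in case (E), it can be integrated across the configurations at which unknowns enter and leave the discrete problem.

**Corollary 4.5.** *In case (E), let $p=1$ and let Assumption 4.3 hold. Let $q\mapsto\phi_q$ be a smooth family of admissible functions on a compact convex set $P\subset\mathbb R^m$. Then $q\mapsto J_h(\phi_q)-J(\phi_q)$ has Lipschitz constant at most $Ch^2$. Consequently, for $\mathcal R\in C^2(P)$, every interior local minimizer $q_h$ of $J_h(\phi_q)+\mathcal R(q)$ satisfies*
$$\Big|\nabla_q\big(J(\phi_q)+\mathcal R(q)\big)\big|_{q=q_h}\Big|\le Ch^2 .$$

In particular, all such minimizers in a small fixed neighborhood of a nondegenerate critical point lie within $O(h^2)$ of it.

### 4.3 Blow-up in three dimensions

**Theorem 4.6.** *Let $d=3$ and $p=1$, and let $\phi$ be admissible with $\phi(x,y,z)=z$ near the segment $[0,1]\times\{0\}\times\{0\}$. There is a shape-regular, quasi-uniform sequence of meshes with $h\simeq1/N$, having no node on $\Gamma$, with the following properties.*

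(i) *In case (E), and in case (L) with $\phi_h=I_h\phi$, all loads $r$ outside a meager subset of $C^\infty(\mathbb R^3)$ satisfy*
$$\limsup_{N\to\infty}\ 1.1^{-N}\,dJ_h(\phi_h;1)=+\infty .$$

(ii) *In case (E), take such a load, and take $\Lambda$ so large that $F(t)=J(\phi+t)+\Lambda\,|\{x\in D\mid\phi+t<0\}|$ satisfies $F'(0)<0$. For infinitely many $N$, the function $F_h$ obtained by replacing $J$ with $J_h$ has a local minimizer within $O(h^2)$ of the nonstationary point $t=0$.*

*Remark* 4.7. The meshes of Theorem 4.6 contain flat tetrahedra with a large but fixed aspect ratio. We do not claim that the threshold $\pi/2$ in Assumption 4.3 is sharp. Estimates valid for every cut remain open for $p\ge2$.

*Remark* 4.8. Estimates (4.2) and (4.4) and Corollary 4.5 also hold for objective functions $\int_\Omega gu\,dV$ with smooth $g$. Indeed, both before and after discretization, this function is one quarter of the difference between the compliances for the loads $r+g$ and $r-g$.

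## 5 Proofs

### 5.1 Differentiating the energy error

We work in case (E). Consider an admissible path $\phi+tw$ with $w\ge0$, and mark the associated quantities by the index $t$.

For small $t\ge0$, $\Gamma_t$ is a smooth inward normal graph over $\Gamma$ with initial speed $s$. For almost every $x\in\Gamma$, a short inward normal segment from $x$ lies in the interior of one element. Indeed, the intersections of $\Gamma$ with subfaces, and its transversal intersections with faces, are null sets. For continuous, elementwise smooth $f$, dominated convergence therefore gives
$$\frac{d^+}{dt}\Big|_{t=0}a_t(f,f)=-\int_\Gamma s\Big(|\nabla f|^2+\alpha\big(2f\partial_nf+\kappa f^2\big)\Big)dS. \tag{5.1}$$
The same formula holds at every $t$, and $t\mapsto a_t(f,f)$ is Lipschitz.

The set of elements meeting $\Omega_t$ is constant on a right neighborhood of each $t$. There, (3.1) is a linear system of fixed size with a positive definite, right-differentiable matrix. The extremal value of the associated quadratic function can thus be differentiated from the right with the extremizer held fixed. Applied to $J_h=\max_v\big(2\int_{\Omega_t}rv\,dV-a_t(v,v)\big)$, this proves (3.2).

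*Proof of Lemma 4.1.* By elliptic regularity, the extensions $u_t$ can be chosen jointly smooth in space and $t$. Then $\eta_t=u_t-I_hu_t$ and $\partial_t\eta_t$ are $O(h^p)$ in $W^{1,\infty}$. By Galerkin orthogonality,
$$E(t):=J(\phi+tw)-J_h(\phi+tw)=a_t(e_t,e_t)=\min_{v\in W_{h,p}}\mathcal E(t,v),$$
where $\mathcal E(t,v)=a_t(\eta_t+v,\eta_t+v)$. In particular, $0\le E\le Ch^{2p}$. With $f=\eta_t+v$, formula (5.1) gives
$$\partial_t^+\mathcal E(t,v)=2a_t(\partial_t\eta_t,f)-\int_{\Gamma_t}s\Big(|\nabla f|^2+\alpha\big(2f\partial_nf+\kappa f^2\big)\Big)dS. \tag{5.2}$$
The right derivative of $E$ is (5.2) with $f=e_t$. Since $2\alpha|f\partial_nf|\le\frac12|\nabla f|^2+2\alpha^2f^2$ and $\alpha\|f\|^2_{L^2(\Gamma_t)}\le\mathcal E$, estimate (4.1) follows.

For any fixed $v$, the same inequalities give $\partial_t^+\mathcal E\le C(\mathcal E+h^{2p})$. Apply Gronwall's lemma with $v$ equal to the minimizer at $t$. This yields
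$$E(t')\le E(t)+Ch^{2p}(t'-t)\qquad\text{for }t'>t. \tag{5.3}$$
As an infimum of continuous functions, $E$ is upper semicontinuous, so (5.3) implies left continuity. Right continuity follows from right differentiability. $\square$

*Proof of Theorem 4.2.* Use the path $\phi+t$. By (5.3), $Ch^{2p}t-E(t)$ is nondecreasing, so the integral of its derivative is at most its increment. Hence $\int_{-t_0}^{t_0}(-E')\,dt\le Ch^{2p}$. The lower bound in (4.1), with $w=1$, now gives
$$\int_{-t_0}^{t_0}\|\nabla e_t\|_{L^2(\Gamma_t)}^2\,dt\le Ch^{2p}.$$
Applying both bounds in (4.1) for the given $w$ at each $\phi+t$, we obtain (4.2). $\square$

### 5.2 The pointwise estimate

From now on, $p=1$. The node $x_k$ has basis function $\lambda_k$, whose support we call the patch of $k$. Let $b$ be the signed distance to $\Gamma$, negative in $\Omega$, and put $b_k=b(x_k)$. In both cases (E) and (L),
$$\Gamma_h\subset\{|b|\le C_1h^2\},\qquad n_h=\nabla b+O(h). \tag{5.4}$$

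For a small parameter $\theta>0$ and $h\le\theta$, an element is called *deep* if it contains a point with $b\le-\theta h$. Its vertices are called *anchored*. A node is *loose* if it is not anchored but its patch meets $\Omega_h$. For a loose node $k$, let $O_k$ be the intersection of its patch with $\Omega_h$. This set can be arbitrarily small. Finally, put $A_{kl}=\int_{\Omega_h}\nabla\lambda_k\cdot\nabla\lambda_l\,dV$.

**Lemma 5.1.** *Under Assumption 4.3, $\theta$ can be fixed such that each loose node $k$ satisfies $ch\le b_k\le Ch$,*
$$\int_{\Gamma_h}\lambda_k\,dS\le C|O_k|/h, \tag{5.5}$$
*and*
$$b_k^2A_{kk}-\sum_{l\ne k,\ l\text{ loose}}b_kb_l|A_{kl}|\ge c|O_k|. \tag{5.6}$$

*Proof.* The constants in this proof are independent of $\theta$. The patch of $k$ contains a ball of radius $ch$ around $x_k$, meets $\Omega_h$, and avoids $\{b\le-\theta h\}$. For small $\theta$, this gives the bounds on $b_k$. Since $\lambda_k$ is $C/h$-Lipschitz and vanishes on $\{b\le-\theta h\}$, we also have $\lambda_k\le C\theta$ on $O_k$. The divergence theorem for $\lambda_k\nabla b$, together with (5.4), gives (5.5).

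Let $\nu=\nabla b(x_k)$ and $Y(y)=x_k-y-b_k\nu$. On the patch, $(x_k-y)\cdot\nabla\lambda_k=1-\lambda_k$, so that
$$1-b_k\nu\cdot\nabla\lambda_k=(d+1)\lambda_k+\nabla\cdot(\lambda_kY).$$
On the part of $\Gamma_h$ in the patch, Taylor's formula and (5.4) give $Y\cdot n_h=-b(y)+O(h^2)=O(h^2)$. Integrating and using (5.5), we find
$$\int_{O_k}\big(1-b_k\nu\cdot\nabla\lambda_k\big)\,dV=O(\theta)\,|O_k|. \tag{5.7}$$
We will add this almost vanishing quantity to the left side of (5.6). The sum turns out to be positive element by element.

Let $K$ be an element in the patch that meets $\Omega_h$. All its vertices satisfy $b_l>-\theta h$. A vertex $i$ with the smallest value satisfies $b_i\le Ch^2$ and is therefore not loose. For the other $d$ vertices, put $G_l=\max(b_l,0)\nabla\lambda_l|_K$. These vectors are bounded, and
$$\Sigma:=\sum_{l\ne i}G_l=\nabla I_hb+O(\theta)=\nu+O(\theta).$$
The left side of (5.6) is at least $\sum_K|K\cap\Omega_h|\,D_K$, where
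$$D_K=|G_k|^2-\sum_{l\ne i,k}|G_k\cdot G_l|.$$
Replacing $\nu$ with $\Sigma$, and $1$ with $|\Sigma|^2$, we obtain
$$D_K+1-G_k\cdot\nu=T_K+O(\theta),\qquad T_K=|\Sigma|^2-2\sum_{l\ne i,k}(G_k\cdot G_l)^+ . \tag{5.8}$$

If all products $G_k\cdot G_l$ in the sum are nonpositive, then $T_K=|\Sigma|^2$. If all are nonnegative, then $T_K=|G_k|^2+|\Sigma-G_k|^2\ge|\Sigma|^2/2$. This covers $d=2$.

For $d=3$, there remains the case $G_k\cdot G_l>0>G_k\cdot G_m$. Then
$$T_K=|G_k|^2+|G_l|^2+|G_m|^2-2|G_m|\big(|G_k|\cos\beta_1+|G_l|\cos\beta_2\big),$$
where $\beta_1$ and $\beta_2$ are dihedral angles at two edges through the vertex $i$. By shape regularity, we may assume that $\gamma$ is smaller than every dihedral angle and than $\pi/2$. We claim that
$$\big((\cos\beta_1)^+\big)^2+\big((\cos\beta_2)^+\big)^2\le\cos^2\gamma .$$
This is clear if one of the angles is at least $\pi/2$. Otherwise $|\beta_1-\beta_2|\le\pi/2-\gamma$, and the left side equals $1+\cos(\beta_1+\beta_2)\cos(\beta_1-\beta_2)\le1-\sin^2\gamma$. By the Cauchy–Schwarz inequality,
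$$T_K\ge(1-\cos\gamma)\big(|G_k|^2+|G_l|^2+|G_m|^2\big)\ge\tfrac13(1-\cos\gamma)|\Sigma|^2 .$$

Thus $T_K\ge c$ in all cases. Integrate (5.8) over $O_k$, subtract (5.7), and choose $\theta$ small to obtain (5.6). $\square$

The parameter $\theta$ is now fixed. Let $D_h$ be the union of the elements that meet $\{b\le C_1h^2\}$, and let $S_h$ be the union of those that meet $\{|b|\le C_1h^2\}$. To each node $k$ of $D_h$ we assign an anchored node $k^*$ within distance $Ch$, with $k^*=k$ if $k$ is anchored.

The function $v=I_hu-u_h$ is determined at the anchored and loose nodes. At the other nodes of $D_h$, we set $v_k=v_{k^*}$. This extends $v$, $u_h$, and $e=u-u_h$ to $D_h\supset\Omega\cup\Omega_h$. We have $e=\eta+v$, where $\eta=u-I_hu$ satisfies $|\eta|+h|\nabla\eta|\le Ch^2$. Define
$$M=h+\|v\|_{W^{1,\infty}(D_h)},\qquad \tau=(1+M)h+\|e\|_{L^\infty(D_h)},$$
and note that $h\le\tau\le CM$. Our aim is to show that $M\le Ch$.

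On the exact domain, Galerkin orthogonality holds in the form
$$|a(e,\chi)|\le C(1+M)\,h\,\|\chi\|_{W^{1,1}(S_h)}\qquad\forall\chi\in W_{h,1}. \tag{5.9}$$
In case (E), the left side vanishes. In case (L), it measures the change in the integrals of (3.1) when $\Omega_h$ is replaced with $\Omega$. The volume integrals change only on $\{|b|\le C_1h^2\}$, which occupies a fraction $O(h)$ of each element. For the boundary integral, set $g=u_h\chi$ and use
$$\int_{\Gamma_h}g\,n_h\cdot\nabla b\,dS-\int_\Gamma g\,dS=\int(1_{\Omega_h}-1_\Omega)\,\nabla\cdot(g\nabla b)\,dV,$$
together with $n_h\cdot\nabla b=1+O(h^2)$ and $|\Gamma_h\cap K|\le C|K|/h$. Since $\|u_h\|_{W^{1,\infty}(D_h)}\le C(1+M)$, and since the maximum and the mean of $|\chi|$ on an element are comparable, (5.9) follows.

Choosing $\chi=v$ gives $a(v,v)\le C(1+M)Mh^2+Ch\|v\|_{H^1(\Omega)}$, and hence
$$\|e\|_{H^1(\Omega)}\le C(1+M)h. \tag{5.10}$$

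The anchored nodes are handled by the local energy and duality technique of Nitsche & Schatz [14, 17].

**Lemma 5.2.** *For each fixed $C_2$, any two anchored nodes with $|x_k-x_l|\le C_2h$ satisfy $|v_k-v_l|\le Ch\sqrt{\tau M}$.*

*Proof.* Let $R=Lh$, where $L\ge C_2+2$ will be chosen large. Until then, the constants are independent of $L$. Put
$$H=\sup_{x\in\overline\Omega}R^{-d/2}\|\nabla e\|_{L^2(\Omega\cap B(x,R))}.$$
Fix $x\in\overline\Omega$, let $U=\Omega\cap B(x,2R)$, and let $\bar e$ be the mean of $e$ over $U$. We first show that
$$\|e-\bar e\|_{L^2(U)}\le C(hH+R\tau)R^{d/2}. \tag{5.11}$$

Let $f$ be supported in $U$, with zero mean and unit $L^2$ norm, and let $\zeta$ solve (2.1) with load $f$. Elliptic regularity and the Poincaré inequality on $U$ give $\|\zeta\|_{H^2(\Omega)}\le C$ and $\|\zeta\|_{H^1(\Omega)}\le CR$. The Green's function of (2.1) satisfies [13]
$$|\partial_y^\beta\partial_{y'}^{\beta'}G(y,y')|\le C|y-y'|^{2-d-|\beta|-|\beta'|}\qquad\text{for }|\beta|+|\beta'|\ge1 .$$
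Since $f$ has zero mean, it follows that
$$|\nabla^j\zeta(y)|\le CR^{1+d/2}|y-x|^{1-d-j}\qquad\text{for }|y-x|\ge4R,\quad j=0,1,2 .$$
Extend $\zeta$ across $\Gamma$ by the reflection $\zeta(y+\rho n)=3\zeta(y-\rho n)-2\zeta(y-2\rho n)$, which preserves local bounds of this kind.

Cover $\Omega$ by balls $B_j$ of radius $R$ with $R$-separated centers in $\overline\Omega$. Use the norm bounds on the boundedly many balls near $x$, and the pointwise bounds on the others. This gives
$$\sum_j\|\zeta-I_h\zeta\|_{H^1(\Omega\cap B_j)}\le Ch,\qquad\|I_h\zeta\|_{W^{1,1}(S_h)}\le CR^{1+d/2}.$$
By the first inequality and the trace theorem in $W^{1,1}(\Omega)$, we also have $\|\zeta-I_h\zeta\|_{L^1(\Gamma)}\le ChR^{d/2}$. Using (5.9), we conclude that
$$\int_Ufe\,dV=a(e,\zeta-I_h\zeta)+a(e,I_h\zeta)\le Ch(H+\tau)R^{d/2}+C\tau R^{1+d/2},$$
which proves (5.11).

Next, let $0\le\omega\le1$ be equal to one on $B(x,R)$ and supported in $B(x,3R/2)$, with $|\nabla^j\omega|\le CR^{-j}$. Set $\chi=I_h(\omega(v-\bar e))$. Because $v$ is affine on each element, the interpolation estimate yields the pointwise bound
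$$|\nabla\chi-\omega\nabla v|\le C\big(L^{-1}|\nabla v|+R^{-1}|v-\bar e|\big).$$
Being pointwise, it can be integrated over cut elements of any size. With (5.11), it gives
$$\|\nabla\chi-\omega\nabla e\|_{L^2(U)}\le C(H/L+\tau)R^{d/2}.$$

Moreover, $\chi$ is supported in $B(x,2R)$, with $|\chi|\le CRM$ and $|\nabla\chi|\le CM$ on $D_h$. Hence (5.9) implies
$$\Big|\int_\Omega\nabla e\cdot\nabla\chi\,dV\Big|\le|a(e,\chi)|+\alpha\tau\|\chi\|_{L^1(\Gamma)}\le C\tau MR^d .$$
The last two estimates bound $\int_\Omega\omega|\nabla e|^2dV$. Taking the supremum over $x$, we obtain
$$H^2\le CH^2/L+CH\tau+C\tau M.$$
Fix $L$ large enough to absorb the first term on the right. Since $\tau\le CM$, it follows that $H\le C\sqrt{\tau M}$.

By (5.11), $\|v-\bar e\|_{L^2(U)}\le Ch^{1+d/2}\sqrt{\tau M}$. Choose $x\in\Omega$ in a deep element at $k$. Then $B(x,2R)$ contains deep elements at both $k$ and $l$, and each of them contains a ball of radius $ch$ inside $\Omega$. Equivalence of norms for affine functions gives $|v_k-\bar e|+|v_l-\bar e|\le Ch\sqrt{\tau M}$. $\square$

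*Proof of (4.3).* Let $k$ be loose. Equation (3.1) and Green's formula give
$$\int_{\Omega_h}\nabla e\cdot\nabla\lambda_k\,dV=-\int_{\Omega_h}(\Delta u+r)\lambda_k\,dV+\int_{\Gamma_h}(\partial_{n_h}u+\alpha u-\alpha e)\lambda_k\,dS .$$
By (5.4), $\partial_{n_h}u+\alpha u=O(h)$ on $\Gamma_h$. Using (5.5) and $|\nabla\eta|\le Ch$, we find
$$\Big|\sum_lA_{kl}v_l\Big|\le C\tau|O_k|/h .$$

For loose $l$, set $V_l=(v_l-v_{l^*})/b_l$. At all other nodes, $v_l=v_{l^*}$. We have $\sum_lA_{kl}=0$ and $|A_{kl}|\le C|O_k|/h^2$, and Lemma 5.2 bounds $v_{l^*}-v_{k^*}$ for the neighbors $l$ of $k$. Therefore
$$\Big|\sum_{l\text{ loose}}b_kb_lA_{kl}V_l\Big|\le C\sqrt{\tau M}\,|O_k|.$$
Choose $k$ to maximize $|V_k|$ and apply (5.6). The factor $|O_k|$ cancels, leaving $\max_l|V_l|\le C\sqrt{\tau M}$.

Together with Lemma 5.2, this shows that $|\nabla v|\le C\sqrt{\tau M}$ on $D_h$. Since also $h+\|v\|_{L^\infty(D_h)}\le C\tau$, we obtain $M\le C\sqrt{\tau M}$, that is, $M\le C\tau$.

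Finally, for each $\epsilon>0$,
$$\|e\|_{L^\infty(D_h)}\le\|e\|_{L^\infty(\Omega)}+ChM\le\epsilon M+C_\epsilon\|e\|_{L^2(\Omega)}+ChM .$$
By (5.10), it follows that $M\le C\epsilon M+C_\epsilon(1+M)h$. Choosing first $\epsilon$ and then $h$ small gives $M\le Ch$. $\square$

### 5.3 From the state to the derivative

*Proof of (4.4).* In case (E), combine (4.1) and (4.3).

In case (L), (4.3) and (5.4) show that the first term of (3.3) differs by $O(h)$ from the terms of (2.2) that do not contain $\kappa$. It remains to treat the sum over the faces.

Let $n_1$, $n_2$ be the normals of the facets that meet on $S$, lying in the elements $K_1$, $K_2$. The vector $[\![m]\!]$ is a rotation of $n_1-n_2$ through a right angle, so $[\![m]\!]=\mu(n_1+n_2)$ with a scalar $\mu=O(h)$. Moreover, $n^S\cdot n_j=|\partial_{n^S}\phi_h|/|\nabla\phi_h|_{K_j}$. The possibly small denominator in (3.3) thus cancels:
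$$\frac{n^S\cdot[\![m]\!]}{|\partial_{n^S}\phi_h|}=\mu\Big(\frac1{|\nabla\phi_h|_{K_1}}+\frac1{|\nabla\phi_h|_{K_2}}\Big)=[\![m]\!]\cdot\frac{\nabla\phi}{|\nabla\phi|^2}+O(h^2). \tag{5.12}$$

The sets $\Gamma_h\cap S$ have total measure $O(1/h)$, and $u_h^2w_h=u^2w+O(h)$. With $Z=u^2w\nabla\phi/|\nabla\phi|^2$, the sum therefore equals, up to $O(h)$,
$$\sum_S\int_{\Gamma_h\cap S}[\![m]\!]\cdot Z\,dl=\int_{\Gamma_h}\nabla_{\mathrm T}\cdot Z\,dS=\int_\Gamma\nabla_{\mathrm T}\cdot Z\,dS+O(h)=\int_\Gamma s\kappa u^2dS+O(h).$$
Here the tangential divergence theorem has been used on each planar facet and on $\Gamma$. After multiplication by $\alpha$, this is the remaining term of (2.2). $\square$

*Proof of Corollary 4.5.* Let $\delta=|q'-q|>0$ be small, and put $w=(\phi_{q'}-\phi_q)/\delta$. All derivatives of $w$ are bounded on $\overline D$, uniformly in $q$ and $q'$. Fix a constant $\beta$ larger than the uniform bound for $|w|$.

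The two dilations $\phi_q+t(\beta+w)$ and $\phi_{q'}+t\beta$, $0\le t\le\delta$, end at the same function. Along each of them, $J_h-J$ is continuous by Lemma 4.1, and its right derivative is bounded by $Ch^2$ at every point by (4.4). Its values at $\phi_q$ and $\phi_{q'}$ thus differ by at most $Ch^2\delta$. Convexity of $P$ gives the Lipschitz bound. The last assertion follows by taking difference quotients at $q_h$. $\square$

### 5.4 The counterexample

*Proof of Theorem 4.6.* **The mesh.** We begin at unit scale. In the plane $y=0$, with coordinates $(x,z)$, define for $n\in\mathbb Z$
$$i_n=(n,0),\quad k_n=(n+\tfrac12,1),\quad l_n=(n-\tfrac12,-1),\quad m_n=(n-\tfrac{11}{40},\tfrac9{20}).$$
These points satisfy
$$k_{n-1}-i_n=2(m_n-i_n)+\tfrac1{10}(k_n-i_n). \tag{5.13}$$
The strip $|z|\le1$ is tiled by the convex quadrilaterals $q_n=i_nm_nk_{n-1}k_n$ and the triangles
$$i_{n-1}m_nk_{n-1},\qquad i_{n-1}l_nm_n,\qquad l_ni_nm_n,\qquad l_nl_{n+1}i_n .$$
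Tile the rest of the plane by unit squares.

Extrude each cell to prisms $j\le y\le j+1$, $j\in\mathbb Z$. Split each lateral face into four triangles from an interior point. Split each quadrilateral end face along a diagonal, using $m_nk_n$ for the copies of $q_n$. Then cone the boundary of each prism to an interior point. We choose the added points periodically and off the plane $z=0$. The symbols $i_n$, $k_n$, $l_n$, $m_n$ continue to denote the nodes in $y=0$.

Given $N$ and small constants $\sigma,c_0>0$, modify this mesh as follows.

1. For $1\le n\le N$, let the prism $q_n\times[0,1]$ use the other diagonal, $i_nk_{n-1}$, on its face $y=0$. Move $m_n$ to $y=-\sigma$. The gap that opens between the two triangulations of $q_n$ is the flat tetrahedron $K_n=i_nm_nk_{n-1}k_n$, which we add to the mesh.
2. For $1\le n\le N$, lower $i_n$ to $z=-\epsilon_n$, where $\epsilon_n=\sigma5^{-n}$.
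3. Scale the mesh by $1/N$. Move each node within distance $c_0/N$ of $\Gamma$, other than $i_1,\dots,i_N$, along the normal to depth $c_0/N$ in $\Omega$.

For small fixed $\sigma$ and $c_0$, the result is conforming, and it is shape regular and quasi-uniform uniformly in $N$. No node lies on $\Gamma$. Near the segment, both geometry representations give the domain $z<0$.

The only neighbors of $k_0,\dots,k_N$ inside $\Omega$ are $i_0,\dots,i_N$, and no element contains two of the latter. For $1\le n\le N$, let $\mathcal C_n$ be the set of elements that contain $i_n$ and at least one of $k_{n-1}$, $k_n$. Each of these meets $\Omega$ in a small tetrahedron at $i_n$, of diameter comparable to $\epsilon_n/N$.

**An amplified discrete function.** Let $v=\sum_{n=0}^NV_n\lambda_{k_n}$, where $V_0=1$ and $V_1,\dots,V_N$ minimize $a(v,v)$. Then
$$a(v,\lambda_{k_n})=0\quad(1\le n\le N),\qquad a(v,v)\le a(\lambda_{k_0},\lambda_{k_0})\le C/N. \tag{5.14}$$

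We compute the contribution of $\mathcal C_n$ at unit scale, with $O$-constants independent of $\sigma$. Write $|V|=|V_{n-1}|+|V_n|$. Since $v$ vanishes at $i_n$ and $m_n$, relation (5.13) gives, on $K_n$,
$$\partial_yv=\frac{10V_{n-1}-V_n}{20\sigma}+O(|V|),\qquad |\partial_xv|+|\partial_zv|=O(|V|).$$
The part of $K_n$ in $z<0$ has volume $c\,\sigma\epsilon_n^3(1+O(\sigma))$, with a fixed $c>0$. The other elements of $\mathcal C_n$ contribute $O(\epsilon_n^3|V|^2)$. So does the Robin term, since the boundary area is $O(\epsilon_n^2)$ and $v=O(\epsilon_n|V|)$ there.

Up to a positive factor and a term depending only on $V_0$, we thus have
$$a(v,v)=\sum_{n=1}^N5^{-3n}\big(Q_n^{00}V_{n-1}^2-2Q_n^{01}V_{n-1}V_n+Q_n^{11}V_n^2\big),$$
where $(Q_n^{00},Q_n^{01},Q_n^{11})=(100,10,1)+O(\sigma)$.

Replacing each $V_n$ with $|V_n|$ does not increase this expression, so the unique minimizer is nonnegative. Its equations are
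$$\big(Q_n^{11}+5^{-3}Q_{n+1}^{00}\big)V_n=Q_n^{01}V_{n-1}+5^{-3}Q_{n+1}^{01}V_{n+1},$$
where the terms with index $N+1$ are absent. Since $10/(1+100/125)>5.5$, we can fix $\sigma$ so small that $V_n\ge5.5\,V_{n-1}$ for all $n$.

In the scaled mesh, $|\nabla v|\ge cNV_N$ on $K_N$, and $|\Gamma\cap K_N|\ge c(\epsilon_N/N)^2$. Hence
$$\|\nabla v\|_{L^2(\Gamma_h)}\ge c\,\epsilon_NV_N\ge c\,1.1^N. \tag{5.15}$$

**A load that produces $v$.** Call a node *firm* if it belongs to an element that has a vertex at depth at least $c_0/N$. Every node $j$ with $a(v,\lambda_j)\ne0$ is firm. Indeed, $k_1,\dots,k_N$ are excluded by (5.14), and the remaining candidates are:

- the vertices of elements containing $i_0$, which was lowered in step 3;
- the nodes $i_n$ and $m_n$, which are adjacent to $l_n$;
- the added points in $\mathcal C_n$, which are adjacent to a copy of $i_n$ in a neighboring layer, also lowered in step 3.

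For each such $j$, there is a ball of radius $c/N$ inside both $\Omega$ and an element containing $x_j$. Choose a smooth $r_j$ supported in this ball such that $\int r_jg\,dV=g(x_j)$ for all affine $g$. By scaling, this can be done with $\|r_j\|_{C^m}\le C_mN^{3+m}$ for every $m$. Then $\int r_j\lambda_l\,dV=\delta_{jl}$ for all nodes $l$.

Consequently, $v$ solves (3.1) for the load $r^{(N)}=\sum_ja(v,\lambda_j)r_j$. The sum has $O(N)$ terms, whose coefficients are $O(1/N)$ by (5.14). Thus
$$\|r^{(N)}\|_{C^m}\le C_mN^{3+m}\qquad\text{for every }m. \tag{5.16}$$

**A fixed load.** The maps $r\mapsto1.05^{-N}\|\nabla u_h\|_{L^2(\Gamma_h)}$ are continuous seminorms on the Fréchet space $C^\infty(\mathbb R^3)$. By (5.15) and (5.16), they are not equicontinuous. By the Banach–Steinhaus theorem, they are unbounded in $N$ for every $r$ outside a meager set.

Fix such an $r$. The energy estimate bounds $u_h$ in $H^1(\Omega_h)$ and in $L^2(\Gamma_h)$. In case (L), $[\![m]\!]$ vanishes near the segment. Elsewhere, every element that meets $\Omega_h$ has a vertex at depth at least $c_0/N$, so $|u_h|\le CN^{3/2}$ on it. By (5.12), the sum in (3.3) is then $O(N^3)$. In both cases, (3.2) or (3.3) and Young's inequality give
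$$dJ_h(\phi_h;1)\ge c\|\nabla u_h\|_{L^2(\Gamma_h)}^2-CN^3 .$$
Since $1.05^2>1.1$, this proves (i).

For (ii), $F_h$ is continuous by Lemma 4.1, and $|F_h-F|\le Ch^2$ near $t=0$. Since $F'(0)<0$, there is a constant $C_3$ such that $F_h(-C_3h^2)>F_h(0)$ for small $h$. By (i), the right derivative of $F_h$ at $0$ is positive for infinitely many $N$. For those $N$, a minimizer of $F_h$ over $[-C_3h^2,0]$ is a local minimizer of $F_h$. $\square$
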